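# Online Conformal Prediction with Input-Dependent Corrupted Feedback: A Dimension-Free Number of Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online conformal predictor whose coverage feedback is randomly flipped can test that feedback by issuing a full or an empty set. Wang, Zecchin and Simeone showed that $m$ such probes give a miscoverage error of order $m^{-1/2}$ when there is one unknown flip probability. We ask how many probes are needed when the flip probability is an unknown function of the input. For a $\beta$-Hölder function on $[0,1]^d$, $\beta\le1$, and an arbitrary fixed sequence of length $T$, the minimax error among predictors with nontrivial regret is of order $m^{-1/2}+T^{-\beta/d}$. There are no logarithmic factors, and the constants do not depend on $d$. The dimension therefore affects the horizon needed for calibration but not the number of probes. We also determine the trade-off with quantile regret. The minimax regret has order $T^{1-\min\{1/3,\beta/d\}}$, so Lipschitz dependence on up to three coordinates leaves its rate unchanged. In contrast, any probing schedule chosen independently of the inputs needs a number of probes exponential in $d$.

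## I. Introduction

### A. Context and Motivation

Online conformal prediction (OCP) [1] steers the size of a prediction set using one bit per round, which reports whether the set contained the label. Wang, Zecchin and Simeone [2] studied what happens when this bit may be flipped. Their scheme, robust OCP via active compensation (AC-ROCP), reserves some rounds for full or empty sets. The correct feedback on these *probes* is known, so the flips become visible. If flips are independent with a common probability $p<1/2$, then $m$ probes estimate $p$ well enough to bring the miscoverage error to order $m^{-1/2}$ [2, Corollary 3].

A common flip probability is a strong assumption. An automatic judge errs more on some prompts than on others, and a radio link fails more at some locations. The unknown is then a function $p(x)$ of the input. Learning a $\beta$-Hölder function of $d$ variables from $m$ noisy samples incurs error of order $m^{-\beta/(2\beta+d)}$, even with active sampling [3]. Since each probe wastes a prediction, this appears to make calibration unaffordable in high dimension.

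We show that calibration does not require learning $p(\cdot)$. It suffices to compensate a few randomly selected rounds, each with a very noisy but nearly unbiased correction computed from a few probes at nearby inputs.

### B. Related Work

*1) Conformal Prediction with Imperfect Feedback:* The closest work is [2], from which we take the flip model, the probes, the hidden threshold and the filtering of out-of-range feedback. Its compensation rules address constant flip probabilities and flip sequences that are nearly constant within frames. It gives no lower bounds or regret bounds. Xi et al. [4] treat uniform label noise of known rate. Skalse et al. [5] obtain regret $O(T^{2/3})$ for a learner that may query the true label instead of predicting, building on label-efficient prediction [6].

*2) Estimation from Few Labels:* When true outcomes can be queried, a random sample of them debiases a noisy judge [7]. A probe is less informative, because it never reveals whether a nontrivial set covered its label. In offline active learning, the error of the best predictor in certain classes can be estimated with a number of labels independent of the complexity of the class [8], [9]. Our result is in the same spirit. Here, however, a probe must be placed before the round that will use it arrives, and its outcome influences the later predictions whose coverage is being measured.

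*3) Tools:* We use inverse binomial sampling [10], random truncation [11], the flux recursion for parking on trees [12], and partitions refined by visit counts [13]. The proof of Theorem 2 uses a random-sign mixture, as in lower bounds for nonlinear functionals [14].

### C. Contributions

- We prove a miscoverage lower bound of order $m^{-1/2}+T^{-\beta/d}$ for all learners with nontrivial regret. We also show that input-independent schedules, including both schedules of [2], need exponentially many probes in $d$, whatever estimator they feed.
- We introduce *robust OCP via local compensation* (LC-ROCP). Its error is $O(m^{-1/2}+V/T)$, where $V$ is the variation of the flip probability along a forest that links similar inputs.
- For Hölder flip probabilities, LC-ROCP attains the optimal trade-off among probes, regret and miscoverage, without knowing the smoothness. For identically distributed inputs, its limiting error is $O(m^{-1/2})$ with no smoothness assumption.

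Sec. II defines the problem and Sec. III gives the lower bounds. Sec. IV presents LC-ROCP, which Secs. V and VI specialize. Sec. VII concludes. All proofs are in the appendices.

## II. Problem Definition

### A. Online Conformal Prediction

Fix a level $\alpha\in(0,1/2)$ and a horizon $T$. At round $t$, the learner sees an input $X_t$, chooses a threshold $r_t\in\mathbb R$, and issues the set $\{y:S(X_t,y)\le r_t\}$, where $S$ is a score function. With $s_t=S(X_t,Y_t)$, the miscoverage indicator is $e_t=\mathbb 1\{r_t<s_t\}$.

**Assumption 1.** The sequence $(X_t,s_t)_{t\le T}$ is arbitrary, is fixed before round 1, and satisfies $s_t\in[0,B]$.

Let $\ell(r,s)=(\alpha-\mathbb 1\{r<s\})(r-s)$ be the quantile loss. We measure calibration and efficiency by

$$
\mathrm{MisCov}(T)=\Big|\alpha-\frac1T\sum_{t=1}^Te_t\Big|,\qquad
\mathrm{Reg}(T)=\sum_{t=1}^T\ell(r_t,s_t)-\min_{r\in[0,B]}\sum_{t=1}^T\ell(r,s_t).
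$$

An efficiency requirement is essential, since a fixed pattern of full and empty sets is calibrated without any feedback.

### B. Input-Dependent Corrupted Feedback

The feedback is $\bar e_t=e_t\oplus z_t$.

**Assumption 2.** The flips $z_t$ are independent of each other and of the learner's randomization, with $\Pr(z_t=1)=p_t=p(X_t)\le\gamma$. The bound $\gamma\in(0,1/2)$ is known and the function $p$ is not.

Our main example is the class $\mathcal H$ of functions $p:[0,1]^d\to[0,\gamma]$ such that
$$|p(x)-p(x')|\le H\|x-x'\|_\infty^\beta,$$
where $H>0$ and $0<\beta\le1$. We write

$$
\psi(m,T)=m^{-1/2}+T^{-\beta/d}.
$$

### C. Probes

A threshold is *in range* if it lies in $[0,B)$. Otherwise it determines $e_t$, and the feedback reveals $z_t$. A *probe* is an out-of-range round whose feedback the learner chooses to read. We denote the set of probes by $\mathcal P$. This matches the accounting in [2], where out-of-range feedback is discarded except on training rounds. In-range feedback is free.

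A possibly randomized learner is an *$(m,R)$-learner* if $\mathbb E|\mathcal P|\le m$ and $\mathbb E\,\mathrm{Reg}(T)\le BR$ for every sequence and every $p\in\mathcal H$. Its *worst-case error* is the supremum of $\mathbb E\,\mathrm{MisCov}(T)$ over the same instances.

## III. Impact of Input-Dependent Corruption

In this section, $c_0,c>0$ depend only on $\alpha$, $\gamma$ and $H$.

### A. Arbitrary Learners

**Theorem 1.** Let $m\ge1$, $1\le R\le c_0T$ and $n=\min\{m,R\}$. If an $(m,R)$-learner exists, then $R\ge cT\psi(n,T)$, and its worst-case error is at least $c\,\psi(n,T)$.

*Proof:* See Appendix A.

The two terms of $\psi$ have different causes.

- The term $n^{-1/2}$ is already present for constant $p$. It shows that the dependence on the number of probes in [2, Corollary 3] is optimal.
- The term $T^{-\beta/d}$ arises because $p$ can vary between neighboring inputs in step with the scores. Probes cannot detect this variation.

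### B. Input-Independent Schedules and Reactive Inputs

**Theorem 2.** Consider a learner that never makes more than $m\ge1$ probes.

1. Suppose that $\mathcal P$ is drawn before round 1, independently of the data, and that the expected regret is at most $c_0BT$ on every instance. Then the worst-case error is at least $c\,m^{-4\beta/d}-T^{-1/2}$.
2. Suppose instead that Assumption 1 is relaxed so that $X_t$ may depend on which earlier rounds were probes. If the expected regret is at most $c_0BT$ on all such instances, then the worst-case error over them is at least $c\,m^{-2\beta/d}-T^{-1/2}$.

*Proof:* See Appendix B.

An input-independent schedule therefore needs $m\ge(c/\varepsilon)^{d/(4\beta)}$ probes to reach error $\varepsilon$ as $T\to\infty$. The scheme of the next section needs $O(\varepsilon^{-2})$. Part 2 shows that such a guarantee is impossible if the inputs can react to the probes.

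## IV. Robust Online Conformal Prediction via Local Compensation

If $p_t$ were known, the quantity
$$
\alpha-\tfrac12+\frac{1}{1-2p_t}\big(\tfrac12-\bar e_t\big)
$$
would be an unbiased estimate of the gradient $\alpha-e_t$. This is the oracle compensation of [2]. LC-ROCP replaces $1/(1-2p_t)$ by a random weight that is usually zero and has almost the right mean. Each probe contributes to at most one weight, so that the flips used in a weight are independent of the current threshold.

### A. Protocol

The protocol has a rate parameter $\epsilon\in(0,1)$ and uses the constants
$$
\lambda=\big(2\sqrt{\gamma(1-\gamma)}\big)^{-1/3}>1,\qquad L=\lceil\log9/\log\lambda\rceil,\qquad \eta=B\sqrt{\epsilon/T}.
$$

*1) Routing:* Fix a finite rooted forest, whose vertices we call *slots*. We require that each slot has at most two children, and that any $L$ consecutive slots on a downward path include at most one slot with two children.

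A deterministic rule uses $X_1,\dots,X_t$ to assign round $t$ to an unoccupied slot $v_t$, which must be a root or a child of an occupied slot. Let $\mathrm{pa}(t)$ be the round occupying the parent of $v_t$, and define
$$
V=\sum_{t=1}^T|p_t-p_{\mathrm{pa}(t)}|, \tag{1}
$$
with $p_{\mathrm{pa}(t)}=0$ when $v_t$ is a root.

*2) Probing:* Before round 1, every slot draws an independent *demand* $D_v\in\{0,1,2,\dots\}$ with
$$
\Pr(D_v\ge n)=\epsilon\lambda^{-2(n-1)},\qquad n\ge1.
$$
A slot with $D_v=0$ is a *donor*. Write $D_t=D_{v_t}$. On arrival, round $t$ *claims* the $D_t$ nearest unclaimed donors among the proper ancestors of $v_t$, or all of them if there are fewer.

A donor must be probed before the learner knows whether it will be claimed. The learner therefore computes, from the leaves upward,
$$
a_v=D_v-\mathbb 1\{D_v=0\},\qquad \Psi_v=\sum_{w\text{ child of }v}\Phi_w,\qquad \Phi_v=(a_v+\Psi_v)_+ . \tag{2}
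$$
Round $t$ is a probe exactly when $I_{v_t}=1$, where $I_v=\mathbb 1\{D_v=0,\ \Psi_v\ge1\}$.

**Lemma 1.** Every donor that is ever claimed was probed.

*Proof:* See Appendix C.

The $i$-th probe uses the threshold $-B$ if $\lfloor\alpha i\rfloor>\lfloor\alpha(i-1)\rfloor$, and the threshold $B$ otherwise. All other rounds use a hidden threshold $h_t$.

*3) Compensation:* Just before round $t$ makes its claims, list the flips of the unclaimed donors among the proper ancestors of $v_t$, nearest first, and continue the list with zeros. Call this list $\zeta_{t,1},\zeta_{t,2},\dots$, and put
$$
N_t=\min\Big\{n:\sum_{i=1}^n(1-2\zeta_{t,i})=1\Big\},\qquad
W_t=\frac{N_t\,\mathbb 1\{N_t\le D_t\}}{\epsilon\lambda^{-2(N_t-1)}}. \tag{3}
$$
Thus $N_t$ counts entries until correct reports first outnumber flipped ones. For i.i.d. flips of probability $p$, its mean is $1/(1-2p)$. Only the first $D_t$ entries are needed to evaluate $W_t$, and these are known by Lemma 1.

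Starting from $h_1=0$, the learner updates on every round:
$$
h_{t+1}=h_t-\eta\,\omega_t\hat g_t,\qquad
\hat g_t=\begin{cases}
\alpha-\frac12+W_t(\frac12-\bar e_t), & 0\le h_t<B,\\
\alpha, & h_t\ge B,\\
\alpha-1, & h_t<0.
\end{cases} \tag{4}
$$
Here $\omega_t=1-\mathbb EI_{v_t}$ is the probability that $h_t$ is actually played. It does not depend on $p$ and can be precomputed for each slot from (2). The first case of (4) is the compensation rule of [2] with the random predictor $q_t=(1-W_t)/2$.

**Algorithm 1: LC-ROCP.** Draw the demands and compute (2). For $t=1,\dots,T$:

1. Observe $X_t$ and route it to $v_t$.
2. Probe if $I_{v_t}=1$, and otherwise play $r_t=h_t$.
3. Claim up to $D_t$ donors and compute $W_t$ by (3).
4. Update the hidden threshold by (4).

### B. Miscoverage Analysis

**Theorem 3.** There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, with the following property. Under Assumptions 1 and 2, for every $m\in(0,T]$, LC-ROCP with $\epsilon=c_\gamma m/T$ satisfies $\mathbb E|\mathcal P|\le m$ and
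$$
\mathbb E\,\mathrm{MisCov}(T)\le C_\gamma\Big(\frac1{\sqrt m}+\frac VT\Big),\qquad
\mathbb E\,\mathrm{Reg}(T)\le2Bm+C_\gamma B\Big(\frac T{\sqrt m}+V\Big).
$$

*Proof:* See Appendix C.

- The term $m^{-1/2}$ is sampling noise. It does not depend on the forest or on the input space.
- The term $V/T$ is the bias from probing at neighboring inputs. It depends on the spacing of all $T$ inputs and not on $m$.

## V. Hölder Error Model

### A. Designing LC-ROCP for the Hölder Model

Halve $[0,1]^d$ recursively, cycling through the coordinates, to obtain nested cells at levels $j=0,\dots,j^*$, where $j^*=\lceil\log_2T\rceil$. Give each cell at a level $j<j^*$ a path of $L$ slots, and each cell at level $j^*$ a path of $T$ slots. The last slot of a cell is the parent of the first slots of its two halves.

Route $X_t$ to the first unoccupied slot along the chain of cells containing it. This construction has $O(T^2+LT)$ slots and uses neither $\beta$ nor $H$.

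### B. Performance Analysis

Below, $C$ denotes constants that depend only on $\gamma$ and $H$.

**Corollary 1 (LC-ROCP under Hölder Errors).** For every $p\in\mathcal H$ and $m\in(0,T]$, LC-ROCP makes at most $m$ probes in expectation and satisfies
$$
\mathbb E\,\mathrm{MisCov}(T)\le C\psi(m,T),\qquad \mathbb E\,\mathrm{Reg}(T)\le2Bm+CBT\psi(m,T).
$$

**Corollary 2 (Optimal Trade-Off).** Let $m\ge1$, $1\le R\le c_0T$ and $n=\min\{m,R\}$.

1. If $R<cT\psi(n,T)$, no $(m,R)$-learner exists.
2. If $R\ge CT\psi(n,T)$, such learners exist, and their optimal worst-case error lies between $c\,\psi(n,T)$ and $C\psi(n,T)$.

In particular, for large $T$ the minimax regret is of order $BT^{1-\min\{1/3,\beta/d\}}$. It is attained together with a miscoverage error of order $T^{-\min\{1/3,\beta/d\}}$.

*Proof:* See Appendix D for both corollaries.

When $d\le3\beta$, the minimax regret has the same order, $BT^{2/3}$, as for a single unknown flip probability.

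## VI. Error Models without Smoothness

**Corollary 3 (Measurable Errors).** Let $p:[0,1]^d\to[0,\gamma]$ be any Borel function. Suppose that the sequence is drawn in advance, with arbitrary dependence, and that all inputs have the same marginal law, which does not depend on $T$. For every fixed $m$, the scheme of Sec. V satisfies
$$
\limsup_{T\to\infty}\mathbb E\,\mathrm{MisCov}(T)\le\frac{C_\gamma}{\sqrt m},\qquad
\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{BT}\le\frac{C_\gamma}{\sqrt m}.
$$

*Proof:* See Appendix D.

**Corollary 4 (Many Annotators).** Suppose that $X_t\in\{1,\dots,K\}$ identifies the source of the feedback, and that each source has its own unknown flip probability. For every order of arrival, LC-ROCP achieves $\mathbb E\,\mathrm{MisCov}(T)\le C_\gamma(m^{-1/2}+K/T)$.

*Proof:* Give each source its own path of $T$ slots. Only roots contribute to (1), so $V\le K$. ∎

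Calibration is thus possible with $m\ll K$, when most sources are never tested.

## VII. Conclusion

When the flip probability depends on the input, $O(\varepsilon^{-2})$ probes still suffice for miscoverage error $\varepsilon$, provided that they are placed according to the inputs. The dimension enters through the required horizon, of order $\varepsilon^{-2}+\varepsilon^{-d/\beta}$, and both requirements are optimal.

The guarantees hold in expectation. We have not optimized their dependence on $\gamma$ or evaluated the scheme experimentally. Smoothness $\beta>1$ and flip probabilities that also depend on $e_t$ are not covered.

## References

[1] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

[2] B. Wang, M. Zecchin, and O. Simeone, "Online conformal prediction with corrupted feedback," arXiv:2605.20515, 2026.

[3] R. Castro, R. Willett, and R. Nowak, "Faster rates in regression via active learning," *NeurIPS*, 2005.

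[4] H. Xi, K. Liu, H. Zeng, W. Sun, and H. Wei, "Exploring the noise robustness of online conformal prediction," *NeurIPS*, 2025.

[5] J. Skalse, E. Pona, O. Simeone, and N. Paoletti, "Online conformal prediction beyond feedback," arXiv:2608.07139, 2026.

[6] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[7] Y. T. Chen, S. Lu, S. Li, M. Guo, and S. Li, "Efficient inference for noisy LLM-as-a-judge evaluation," arXiv:2601.05420, 2026.

[8] A. Blum and L. Hu, "Active tolerant testing," *COLT*, 2018.

[9] A. Backurs, A. Blum, and N. Gupta, "Active local learning," *COLT*, 2020.

[10] M. H. DeGroot, "Unbiased sequential estimation for binomial populations," *Ann. Math. Statist.*, 1959.

[11] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[12] D. Aldous, A. Contat, N. Curien, and O. Hénard, "Parking on the infinite binary tree," *Probab. Theory Relat. Fields*, 2023.

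[13] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

[14] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, 1995.

[15] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

## Appendix A: Proof of Theorem 1

We use random instances, since bounds that hold for every instance also hold on average. The *transcript* consists of the learner's random seed, the inputs, the thresholds and the feedback that is read. We may assume that all in-range feedback is read.

Put $\kappa=1-2\alpha$, $\sigma=\frac12\min\{\kappa,1-\kappa\}$ and $\mu=1-\gamma$. Let $\phi(r)$ equal $\kappa-\sigma$, $\kappa$ and $\kappa+\sigma$ on $[0,B/3)$, $[B/3,2B/3)$ and $[2B/3,B)$, respectively. Then $\kappa/2\le\phi<1$. For $u$ near 1, let $P_u$ give the scores $0,B/3,2B/3,B$ the masses
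$$
\frac{1+u(\kappa-\sigma)}2,\qquad\frac{u\sigma}2,\qquad\frac{u\sigma}2,\qquad\frac{1-u(\kappa+\sigma)}2 .
$$
For in-range $r$, this gives $1-2P_u(s>r)=u\phi(r)$.

Choose $\Delta_0\in(0,\sigma/2]$ so small that two conditions hold whenever $|u-1|\le\Delta_0$. First, $P_u(s)\ge P_1(s)/2$ at each atom. Second, the probabilities $p$ defined by $1-2p=\mu/u$ or by $1-2p=\mu P_1(s)/P_u(s)$ lie in $[\gamma/4,3\gamma/4]$.

We use three facts here and in Appendix B.

**(F1)** The function $\Lambda_u(r)=\mathbb E_{P_u}\ell(r,s)$ is convex, with right derivative $\Lambda_u'(r)=\alpha-P_u(s>r)$. In range, this derivative equals $(u\phi(r)-\kappa)/2$. It is at most $-\sigma/4$ on $[0,B/3)$ and at least $\sigma/4$ on $[2B/3,B)$. Hence $\Lambda_u(r)-\min\Lambda_u\ge\sigma B/12$ for out-of-range $r$. For i.i.d. scores with law $P_u$,
$$
\mathbb E\,\mathrm{Reg}(T)\ge\sum_t\mathbb E[\Lambda_u(r_t)-\min\Lambda_u]. \tag{A-1}
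$$
Regret at most $BR$ therefore allows at most $12R/\sigma$ out-of-range rounds in expectation. Let $\mathcal E$ be the event that at least $T/2$ rounds are in range. If $R\le c_0T$ and $c_0\le\sigma/96$, Markov's inequality gives $\Pr(\mathcal E)\ge3/4$.

**(F2)** Suppose that $s_t$ has law $P_{u_t}$ given the past, $X_t$ and $r_t$. Then $\alpha-e_t-\Lambda'_{u_t}(r_t)$ are martingale differences bounded by one, so
$$
\mathbb E\,\mathrm{MisCov}(T)\ge\mathbb E\Big|\frac1T\sum_t\Lambda'_{u_t}(r_t)\Big|-T^{-1/2}.
$$

**(F3)** For $K\ge2$, a regular grid contains $K$ points $x_k\in[0,1]^d$ at mutual distance at least $K^{-1/d}$. Any values $\pi_k\in[0,\gamma]$ that differ by at most $HK^{-\beta/d}$ are interpolated at these points by a member of $\mathcal H$, namely
$$p(x)=\min\Big\{\gamma,\ \min_k\big(\pi_k+H\|x-x_k\|_\infty^\beta\big)\Big\}.$$

*Step 1: Two nearly indistinguishable instances.* Let $\Delta=c_1\max\{n^{-1/2},T^{-\beta/d}\}$, with $c_1\le\Delta_0$ small. Under hypothesis $\pm$, the scores are i.i.d. with law $P_u$, where $u=1\pm\Delta$. We choose the inputs and flips so that the transcript laws $\mathbb P_\pm$ have total variation distance at most $1/4$.

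If $n^{-1/2}\ge T^{-\beta/d}$, use a constant input and a constant $p$ with $1-2p=\mu/u$. At an in-range threshold $r$, the mean of $1-2\bar e_t$ is $\mu\phi(r)$ under both hypotheses. Each probe contributes $O(\Delta^2)$ to the Kullback–Leibler divergence. By (F1), the expected number of probes is at most $\min\{m,12R/\sigma\}\le12n/\sigma$. The chain rule bounds the divergence by $O(c_1^2)$, and Pinsker's inequality gives the claim for small $c_1$.

Otherwise, use the $T$ distinct inputs from (F3) and set $1-2p(X_t)=\mu P_1(s_t)/P_u(s_t)$. These values differ by $O(\Delta)$. For small $c_1$, every realization of the scores thus defines an instance with $p\in\mathcal H$. At any threshold $r$, the mean of $1-2\bar e_t$ given the past is
$$
\sum_sP_u(s)\,\frac{\mu P_1(s)}{P_u(s)}\,\big(1-2\cdot\mathbb 1\{r<s\}\big).
$$
This does not depend on $u$, so $\mathbb P_+=\mathbb P_-$.

*Step 2: Regret.* On $[B/3,2B/3)$, the slope of $\Lambda_{1\pm\Delta}$ is $\pm\Delta\kappa/2$. Thus $r\ge B/2$ has excess loss at least $\Delta\kappa B/12$ under $+$, and so does $r<B/2$ under $-$. For every $t$,
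$$\mathbb P_+(r_t\ge B/2)+\mathbb P_-(r_t<B/2)\ge3/4.$$
Adding (A-1) for the two hypotheses gives $R\ge\kappa\Delta T/32$.

*Step 3: Miscoverage.* Let $Z_\pm=T^{-1}\sum_t\Lambda'_{1\pm\Delta}(r_t)$. Both are functions of the transcript, and $Z_+-Z_-\ge\Delta\kappa/4$ on $\mathcal E$. The measure $\min\{\mathbb P_+,\mathbb P_-\}$ gives $\mathcal E$ mass at least $1/2$. Hence
$$
\mathbb E_+|Z_+|+\mathbb E_-|Z_-|\ge\Delta\kappa/8 .
$$
By (F2), the expected error under one of the hypotheses is at least $\Delta\kappa/16-T^{-1/2}$. Since $\Delta\ge c_1(c_0T)^{-1/2}$, this is at least $\Delta\kappa/32$ for small $c_0$. Finally, $\Delta\ge c_1\psi(n,T)/2$. ∎

## Appendix B: Proof of Theorem 2

We may assume that $m$ is an integer. Take $K$ points from (F3), as follows.

- For part 1, let $K=2m^2$ and draw the inputs independently and uniformly from these points. The probability that some point is probed twice is at most $m^2/(2K)=1/4$.
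- For part 2, let $K=m+1$. Repeat one point until it is probed, and then move to the next. No point is probed twice.

Under the null hypothesis, scores have law $P_1$ and $1-2p\equiv\mu$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and no point is probed twice. By (F1), its null probability is at least $1/2$.

Under the alternative, draw independent uniform signs $\xi_k$. Put $\delta=\min\{\Delta_0/2,H\}K^{-\beta/d}$ and $u_k=1/(1+\delta\xi_k)$. At the point $x_k$, scores have law $P_{u_k}$ and $1-2p=\mu/u_k$. By (F3), these values extend to a member of $\mathcal H$.

In-range feedback has the same conditional law under the null and under every $\xi$. Write $X_t=x_{k(t)}$. The likelihood ratio of the transcript given $\xi$, relative to the null, is
$$
\prod_{t\in\mathcal P}\big(1+\delta\xi_{k(t)}\chi_t\big),\qquad \chi_t=\frac{\mu(1-2z_t)}{1+\mu(1-2z_t)}\le\frac12 .
$$
On $\mathcal E'$, each sign occurs at most once in this product. The product then averages to one, so the two transcript laws agree on $\mathcal E'$.

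On the same event, the posterior mean of $\xi_k$ is $0$ if $x_k$ was not probed, and $\delta\chi_t\le\delta/2$ if it was probed at round $t$. Since $u_k=(1-\delta\xi_k)/(1-\delta^2)$, every $u_k$ has posterior mean at least $1+\delta^2/2$.

Let $Z_0=T^{-1}\sum_t\Lambda_1'(r_t)$ and $Z_\xi=T^{-1}\sum_t\Lambda'_{u_{k(t)}}(r_t)$. On $\mathcal E'$,
$$
\mathbb E_{\rm alt}[Z_\xi\mid\text{transcript}]-Z_0\ge\frac1{2T}\cdot\frac T2\cdot\frac\kappa2\cdot\frac{\delta^2}2=\frac{\kappa\delta^2}{16}.
$$
Jensen's inequality gives $\mathbb E_{\rm null}|Z_0|+\mathbb E_{\rm alt}|Z_\xi|\ge\kappa\delta^2/32$. By (F2), the worst-case error is at least $\kappa\delta^2/64-T^{-1/2}$. Substituting the two values of $K$ completes the proof. ∎

## Appendix C: Proofs of Lemma 1 and Theorem 3

Here $C$ denotes constants depending only on $\gamma$. By Assumption 1, the slots $v_t$ are deterministic. The *subtree* of a slot includes the slot itself.

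*Proof of Lemma 1:* Regard round $t$ as issuing $D_t$ requests, each of which moves toward the root until it finds an unclaimed donor. Let $F_v$ count the requests, over the whole run, that are issued in the subtree of $v$ and are not served there.

If $v$ is never occupied, then $F_v=0$. If it is occupied and $D_v\ge1$, then $F_v=D_v+\sum_wF_w$, where the sum runs over its children. If it is an occupied donor, it serves the first request that reaches it, so $F_v=(\sum_wF_w-1)_+$. Induction from the leaves gives
$$
F_v\le\Phi_v . \tag{C-1}
$$
A claimed donor therefore has $\Psi_v\ge\sum_wF_w\ge1$, and so it was probed. ∎

We next bound how far requests travel. A downward walk that chooses children uniformly reaches each descendant at distance $k$ with probability at least $2^{-\lceil k/L\rceil}$. Since $\lambda^L\ge9$, it follows that
$$
\#\{\text{descendants of a slot at distance }k\}\le2^{\lceil k/L\rceil}\le2\lambda^{k/3}. \tag{C-2}
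$$
Write $v^{(i)}$ for the $i$-th ancestor of $v$, with $v^{(0)}=v$. Let $\tilde v^{(i)}$ be the child of $v^{(i)}$ other than $v^{(i-1)}$, and set $\Phi_{\tilde v^{(i)}}=0$ if there is none. Whenever $v^{(k)}$ exists, define
$$
Q_{v,k}=\sum_{i=1}^k\big(a_{v^{(i)}}+\Phi_{\tilde v^{(i)}}\big).
$$

**Lemma 2.** There is $\epsilon_0\in(0,1)$, depending only on $\gamma$, such that for $\epsilon\le\epsilon_0$,
$$
\mathbb E\lambda^{\Phi_v}\le2,\qquad \mathbb EI_v\le C\epsilon,\qquad \mathbb E\lambda^{Q_{v,k}}\le\lambda^{-k/2}.
$$

*Proof:* Let $A=12(\lambda+1)/(1-\lambda^{-1/2})$. Choose $\epsilon_0\le1/A$ such that
$$
\big(\lambda^{-1}+\epsilon_0(\lambda+1)\big)(1+A\epsilon_0)\le\lambda^{-1/2}. \tag{C-3}
$$
Put $f_v=\mathbb E\lambda^{\Phi_v}-1$ and $f'_v=\mathbb E\lambda^{\Psi_v}-1$. A geometric sum gives $\mathbb E[\lambda^{D_v};D_v\ge1]=\epsilon(\lambda+1)$. Also, $\lambda^{(j-1)_+}-1\le(\lambda^j-1)/\lambda$ for integers $j\ge0$. As $D_v$ and $\Psi_v$ are independent,
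$$
f_v\le f'_v/\lambda+\epsilon(\lambda+1)(1+f'_v).
$$

We show by induction from the leaves that $f_v\le A\epsilon\le1$. Suppose that this holds for all proper descendants of $v$. For $w$ in the subtree of $v$, let $\tau_w=3$ if $w$ has two children and $\tau_w=1$ otherwise. The subtrees of the children are independent, so $f'_w\le\tau_w\max_{w'}f_{w'}\le3$, where the maximum is over children and is zero at a leaf. Thus
$$
f_w\le4\epsilon(\lambda+1)+\frac{\tau_w}\lambda\max_{w'}f_{w'} .
$$
Iterating along maximizing children, and using $3^{\lceil k/L\rceil}\le3\lambda^{k/2}$, gives
$$
f_v\le4\epsilon(\lambda+1)\sum_{k\ge0}3^{\lceil k/L\rceil}\lambda^{-k}\le A\epsilon .
$$
This proves the first claim. The second follows from $\mathbb EI_v\le\Pr(\Psi_v\ge1)\le f'_v/(\lambda-1)\le3A\epsilon/(\lambda-1)$.

For the third, the variables summed in $Q_{v,k}$ depend on disjoint sets of demands. Moreover, $\mathbb E\lambda^{a_w}\le\lambda^{-1}+\epsilon(\lambda+1)$ and $\mathbb E\lambda^{\Phi_w}\le1+A\epsilon$. Now apply (C-3). ∎

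From here on, $\epsilon\le\epsilon_0$. Let $g_t=\alpha-\mathbb 1\{h_t<s_t\}$ be the true gradient at the hidden threshold. Let $\mathcal G_t$ record $D_1,\dots,D_t$, the flips of the rounds up to $t$ with positive demand, and the flips of the donors claimed by time $t$.

If $W_t\ne0$, then $D_t\ge1$, so round $t$ is not a probe and $r_t=h_t$. Consequently,
$$
W_t\big(\tfrac12-\bar e_t\big)=W_t(1-2z_t)\big(\tfrac12-\mathbb 1\{h_t<s_t\}\big). \tag{C-4}
$$
By induction, $\hat g_t$ and $h_{t+1}$ are $\mathcal G_t$-measurable. The subtree of $v_t$ is unoccupied before round $t$, so its demands are independent of $\mathcal G_{t-1}$. In particular, $I_t:=I_{v_t}$ is independent of $h_t$.

**Lemma 3.** Let $b_t=\mathbb E[\hat g_t\mid\mathcal G_{t-1}]-g_t$. Then $b_t=0$ when $h_t$ is out of range, and
$$
\mathbb E\hat g_t^2\le C/\epsilon,\qquad \sum_t\mathbb E|b_t|\le CV .
$$

*Proof:* Out of range, $\hat g_t=g_t$. Suppose that $h_t$ is in range, and condition on $\mathcal G_{t-1}$. The set of unclaimed donors is determined by past demands alone. Hence $D_t,z_t,\zeta_{t,1},\zeta_{t,2},\dots$ are conditionally independent, and each listed flip keeps its original probability. Call this probability $p_{t,n}$, with $p_{t,n}=0$ for the appended zeros.

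For $y=\sqrt{\gamma/(1-\gamma)}$, we have $\mathbb E\,y^{1-2\zeta_{t,i}}\le2\sqrt{\gamma(1-\gamma)}=\lambda^{-3}$. If $N_t\ge n$, the walk in (3) is nonpositive after $n-1$ steps. Markov's inequality gives
$$
\Pr(N_t\ge n)\le\lambda^{-3(n-1)}.
$$
Averaging over $D_t$, we obtain $\mathbb EW_t=\mathbb EN_t$ and
$$
\mathbb EW_t^2=\epsilon^{-1}\mathbb E\big[N_t^2\lambda^{2(N_t-1)}\big]\le\epsilon^{-1}\sum_{n\ge1}n^2\lambda^{-(n-1)} .
$$
Since $\hat g_t^2\le1+W_t^2$, the second-moment bound follows.

The stopped walk equals one, and the event $\{N_t\ge n\}$ is independent of $\zeta_{t,n}$. This yields Wald's identity
$$
1=\sum_{n\ge1}\Pr(N_t\ge n)(1-2p_{t,n}).
$$
Together with (C-4), it implies
$$
|b_t|=\tfrac12\big|(1-2p_t)\mathbb EN_t-1\big|\le\sum_{n\ge1}\lambda^{-3(n-1)}|p_{t,n}-p_t| . \tag{C-5}
$$

Now remove the conditioning, and write $v=v_t$. For an occupied slot $w$, let $\Gamma_w$ be its summand in (1). Let $\mathcal A_{n,k}$ be the event that fewer than $n$ of $v^{(1)},\dots,v^{(k)}$ are unclaimed donors when round $t$ arrives. Telescoping along the ancestors gives
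$$
|p_{t,n}-p_t|\le\sum_{k\ge0}\Gamma_{v^{(k)}}\mathbb 1_{\mathcal A_{n,k}},
$$
where the sum ends at the root. The root's term covers the case of an appended zero.

Every earlier claim on $v^{(1)},\dots,v^{(k)}$ originates on this path or in the subtree of some $\tilde v^{(i)}$. By (C-1), there are at most $\sum_{i=1}^k(D_{v^{(i)}}+\Phi_{\tilde v^{(i)}})$ such claims. At least $-Q_{v,k}$ donors on the path therefore remain unclaimed, and Lemma 2 gives
$$
\Pr(\mathcal A_{n,k})\le\Pr(Q_{v,k}\ge1-n)\le\lambda^{n-1-k/2}.
$$
Substituting in (C-5) and summing over $n$ yields $\mathbb E|b_t|\le C\sum_k\lambda^{-k/2}\Gamma_{v^{(k)}}$. Summing over $t$ and using (C-2),
$$
\sum_t\mathbb E|b_t|\le C\sum_w\Gamma_w\sum_{k\ge0}2\lambda^{k/3-k/2}\le CV.\qquad∎
$$

The last lemma controls the fluctuation caused by replacing hidden thresholds with probes.

**Lemma 4.** Let $J_t=1-I_t-\omega_t$ and $U=\sum_tJ_tg_t$. Then $\mathbb EU^2\le CT$.

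*Proof:* Fix $t<t'$ and put $v=v_{t'}$. The variable $J_{t'}$ has mean zero and depends only on the demands in the subtree of $v$. Neither $g_t$ nor $g_{t'}$ depends on these demands. If $v_t$ is not an ancestor of $v$, neither does $J_t$, and so $\mathbb E[J_tg_tJ_{t'}g_{t'}]=0$.

Suppose that $v_t=v^{(k)}$. Replace $\Phi_v$ by zero and recompute (2) above $v$, obtaining values $\Phi^0\le\Phi$ and an indicator $I_t^0$. With $I_t^0$ in place of $I_t$, the expectation again vanishes. All factors are bounded by one, so
$$
|\mathbb E[J_tg_tJ_{t'}g_{t'}]|\le\Pr(I_t\ne I_t^0).
$$
If the two recursions agree at a slot of the path from $v$, they agree at all slots above it. Hence $I_t\ne I_t^0$ forces $\Phi_{v^{(i)}}>\Phi^0_{v^{(i)}}\ge0$ for every $i<k$. No truncation then occurs in (2) at these slots, and
$$\Phi_v+Q_{v,k-1}=\Phi_{v^{(k-1)}}\ge1.$$
By independence and Lemma 2, this has probability at most $2\lambda^{-(k-1)/2}$. Using (C-2),
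$$
\mathbb EU^2\le T+2T\sum_{k\ge1}4\lambda^{k/3-(k-1)/2}\le CT.\qquad∎
$$

We now prove Theorem 3.

*Step 1: Probes.* Lemma 2 gives $\mathbb E|\mathcal P|\le C\epsilon T$. Choose $c_\gamma\le\min\{\epsilon_0,1/C\}$. Then $\mathbb E|\mathcal P|\le m$ and $\sqrt{T/\epsilon}=T/\sqrt{c_\gamma m}$.

*Step 2: Hidden threshold.* Let $G=\max_t|\hat g_t|$. By Lemma 3,
$$\mathbb EG\le\Big(\sum_t\mathbb E\hat g_t^2\Big)^{1/2}\le C\sqrt{T/\epsilon}.$$
Every update has size at most $\eta G$, and out-of-range updates move toward $[0,B)$. By induction, $h_t\in[-\eta G,B+\eta G]$. Therefore
$$
\Big|\sum_t\omega_t\hat g_t\Big|=\frac{|h_{T+1}|}\eta\le\sqrt{T/\epsilon}+G .
$$

*Step 3: Miscoverage.* Exactly $\lfloor\alpha|\mathcal P|\rfloor$ probes miscover, and $\alpha-e_t=g_t$ on all other rounds. With $M=\sum_t\omega_t(\hat g_t-g_t-b_t)$, this gives
$$
\sum_t(\alpha-e_t)=\big(\alpha|\mathcal P|-\lfloor\alpha|\mathcal P|\rfloor\big)+U+\sum_t\omega_t\hat g_t-M-\sum_t\omega_tb_t .
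$$
The summands of $M$ are martingale differences for $(\mathcal G_t)$, so $\mathbb EM^2\le CT/\epsilon$. Step 2 and Lemmas 3 and 4 bound the remaining terms. We conclude that
$$T\,\mathbb E\,\mathrm{MisCov}(T)\le C\big(\sqrt{T/\epsilon}+V\big).$$

*Step 4: Regret.* Let $r^*\in[0,B]$ be a best fixed threshold, which is deterministic by Assumption 1. Expanding $(h_{t+1}-r^*)^2$ and telescoping, as in [15], gives
$$
\sum_t\omega_t\hat g_t(h_t-r^*)\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\hat g_t^2 .
$$
A probe has loss at most $2B$. Since $I_t$ is independent of $h_t$ and $\ell(\cdot,s_t)$ is convex and nonnegative,
$$
\begin{aligned}
\mathbb E\,\mathrm{Reg}(T)&\le2Bm+\mathbb E\sum_t\omega_tg_t(h_t-r^*)\\
&\le2Bm+\mathbb E\sum_t\omega_t\hat g_t(h_t-r^*)+B\sum_t\mathbb E|b_t|\\
&\le2Bm+CB\big(\sqrt{T/\epsilon}+V\big).
\end{aligned}
$$
The second line uses that $b_t\ne0$ implies $|h_t-r^*|\le B$. ∎

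## Appendix D: Proofs of Corollaries 1–3

*Corollary 1.* Along any downward path in the forest of Sec. V, slots with two children are $L$ steps apart, so Theorem 3 applies.

A non-root round at level $j$ and its parent have inputs in a common cell of level $\max\{j-1,0\}$. This cell has diameter at most $2\cdot2^{-j/d}$. With $\nu=\min\{\beta/d,1/2\}$, the round therefore contributes at most $2H2^{-j\nu}$ to $V$. At most $L2^j$ rounds lie at a level $j<j^*$. Since $2^{j^*-1}<T\le2^{j^*}$,
$$
V\le1+2H\Big(L\sum_{j<j^*}2^{j(1-\nu)}+T2^{-j^*\nu}\Big)\le1+10HL\,T^{1-\nu}. \tag{D-1}
$$
For $m\le T$, both $1/T$ and $T^{-\nu}$ are at most $\psi(m,T)$. The claim follows from Theorem 3. ∎

*Corollary 2.* Part 1 and the lower bound in part 2 are Theorem 1. For the upper bound, apply Corollary 1 with budget $n/4$, and note that $\psi(n/4,T)\le2\psi(n,T)$. The regret is at most $BR/2+O(BT\psi(n,T))$, which is at most $BR$ when the constant in part 2 is large enough.

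For the final statement, the budget $m=T^{2/3}$ gives both upper bounds. Conversely, every learner makes at most $T$ probes. By Theorem 1, a regret bound $BR$ with $R\ge1$ therefore requires either $R>c_0T$ or
$$R\ge cT\big(R^{-1/2}+T^{-\beta/d}\big).$$
In both cases, $R=\Omega(T^{2/3}+T^{1-\beta/d})$. ∎

*Corollary 3.* Fix $\delta>0$. Lipschitz functions are dense in $L^1$ of any Borel probability measure on $[0,1]^d$. Hence there is a Lipschitz $\tilde p$ with values in $[0,\gamma]$ and $\mathbb E|p(X_1)-\tilde p(X_1)|\le\delta$. Each round occurs in at most three summands of (1), so
$$
V(p)\le V(\tilde p)+3\sum_t|p(X_t)-\tilde p(X_t)| .
$$
By (D-1), $\limsup_T\mathbb EV(p)/T\le3\delta$. As $\delta$ is arbitrary, $\mathbb EV(p)/T\to0$. Apply Theorem 3 conditionally on the sequence and take expectations. ∎
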